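# A classification of the causal independence models whose qualitative behavior does not depend on their parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a model of independence of causal influence (ICI), noisy causes are combined by a Boolean function. We determine all Boolean functions for which the signs of the qualitative influences and product synergies are fixed by the function alone. Up to negation of inputs, they are the read-once functions, the $k$-out-of-$m$ functions of read-once functions, and the functions built in the same way from one exceptional function of six variables. For every other Boolean function, a non-monotonic sign occurs in a model with at most one noisy cause. As a consequence, all functions that guarantee a complete qualitative specification can be listed in polynomial time. In contrast, if auxiliary causes are allowed and only the presence of the effect is considered, then every pattern of positive and negative product synergies can be guaranteed.

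*Keywords:* Independence of causal influence; Qualitative probabilistic networks; Explaining away; Read-once functions

## 1. Introduction

The builder of a Bayesian network often knows the direction of a dependence long before its strength. Qualitative probabilistic networks (QPNs) record such knowledge as signs [15]. Inference with these signs rests on two notions [1]. A *qualitative influence* says whether a cause makes its effect more or less likely. A *product synergy* says whether two causes compete or support each other once the effect has been observed [16].

Models of independence of causal influence offer a way to build signs into a network. Each cause triggers a mechanism with some probability, and a Boolean function combines the mechanisms. For the noisy OR and the noisy AND, no choice of probabilities can reverse a sign. A designer would like to know which other Boolean functions give this guarantee.

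Lucas [8] derived the signs for functions composed from binary connectives. Van Gerven, Lucas and van der Weide [3] considered arbitrary Boolean functions. They asked which qualitative behavior follows from a given function, and which functions fit a given behavior. For product synergies they gave sufficient conditions and classified all remaining cases as ambiguous. Their conditions for a definite sign [3, Propositions 51, 55 and 56] already fail to apply to the two-out-of-four function.

Related questions have been studied elsewhere. VanderWeele and Robins [13] derived signs of conditional covariances from sufficient-cause structures. The requirement that all product synergies for a present effect be non-positive is known as the Rayleigh condition, and Wagner [14] proved that it forces the true points of the function to form a convex delta-matroid. To our knowledge, the functions with parameter-independent signs have not been classified.

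The present paper gives this classification. It establishes the following.

1. All influences and product synergies have parameter-independent signs exactly when, after some inputs are negated, the function is read-once, or is obtained by substituting read-once functions into a $k$-out-of-$m$ function or into
$$H=pq\vee rs\vee zqs\vee wpr.$$
Here $z$ and $w$ may also be replaced by constants.
2. Every other function has a non-monotonic influence or product synergy in a model with at most one noisy mechanism.
3. The functions that fit a complete specification can be listed in polynomial time. With auxiliary causes, every pattern of positive and negative product synergies for a present effect can be realized.

Section 2 fixes notation. Section 3 shows that the listed functions have fixed signs and derives a combinatorial necessary condition. Section 4 proves that the list is complete and treats specifications. Section 5 discusses the scope of the results.

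## 2. Preliminaries

### 2.1. ICI models

We use the model of [3]. There are binary causes $C_1,\dots,C_n$, binary mechanisms $M_1,\dots,M_n$, and an effect $E=f(M_1,\dots,M_n)$, where $f$ is the *interaction function*. Given a configuration $\mathbf c\in\{0,1\}^n$ of the causes, the mechanisms are independent, and $M_i$ is true with probability $\theta_ic_i$. The numbers $\theta_i\in(0,1]$ are the *parameters*.

Let $F(x)$ be the probability that $f=1$ when its inputs are independently true with probabilities $x_1,\dots,x_n$. Then $F$ is affine in each variable, and
$$P(e\mid\mathbf c)=F(\theta_1c_1,\dots,\theta_nc_n).$$
Subscripts on $F$ denote partial derivatives. In Boolean formulas, juxtaposition denotes conjunction.

### 2.2. Qualitative probabilistic networks

For distinct $i,j$, let $F^{ab}$ be $F$ with $x_i=a$ and $x_j=b$. Put
$$\Delta_{ij}=F^{11}F^{00}-F^{10}F^{01},\qquad \bar\Delta_{ij}=(1-F^{11})(1-F^{00})-(1-F^{10})(1-F^{01}).$$
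Expanding these expressions gives
$$\Delta_{ij}=FF_{ij}-F_iF_j,\qquad \bar\Delta_{ij}=\Delta_{ij}-F_{ij}.\tag{1}$$

As computed in [3, Section 4], the influence of $C_i$ is $\theta_iF_i$, and the additive synergy of $C_i$ and $C_j$ is $\theta_i\theta_jF_{ij}$. Their product synergies for a present and an absent effect are $\theta_i\theta_j\Delta_{ij}$ and $\theta_i\theta_j\bar\Delta_{ij}$. Each quantity is evaluated at $x_k=\theta_kc_k$ for a configuration of the remaining causes. For given parameters, it is *non-monotonic* if it is positive for one configuration and negative for another.

**Definition 1** (*Sign-stability*). A Boolean function is *sign-stable* if each of the polynomials $F_i$, $\Delta_{ij}$ and $\bar\Delta_{ij}$ is non-negative throughout $[0,1]^n$ or non-positive throughout $[0,1]^n$.

Thus $f$ is sign-stable exactly when no change of parameters or configuration reverses an influence or a product synergy. Additive synergies are treated in Corollary 16.

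**Example 2.** Suppose that a complication arises from a major lesion $a$ together with any of three minor lesions $b,c,d$, or from all three minor lesions:
$$f=a(b\vee c\vee d)\vee bcd.$$
Let $\theta_a=1/2$, let the other parameters be 1, and let the cause of $a$ be present. Then $\bar\Delta_{bc}=1/4$ if the cause of $d$ is absent, and $\bar\Delta_{bc}=-1/4$ if it is present. Hence $f$ is not sign-stable.

### 2.3. Monotone Boolean functions

A *restriction* of $f$ is obtained by fixing some variables. The *dual* of $f$ is $\neg f(\neg x_1,\dots,\neg x_n)$. Duality exchanges $\Delta$ and $\bar\Delta$, after the reflection $x\mapsto\mathbf 1-x$. Restriction, duality and negation of an input all preserve sign-stability.

Let $f$ be monotone, that is, non-decreasing in every variable. We identify an assignment with its set of true variables. A *minterm* is a minimal set of variables whose truth forces $f=1$. A *maxterm* is a minimal set whose falsity forces $f=0$.

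A pair of variables $\{i,j\}$ is *conjunctive* if $ij$ is a restriction of $f$, or equivalently if some minterm contains both. It is *disjunctive* if $i\vee j$ is a restriction, or equivalently if some maxterm contains both. It is *mixed* if it is both conjunctive and disjunctive.

Every minterm meets every maxterm. So if $f$ depends on all its variables, the following holds.

> (∗) A variable outside a maxterm is conjunctive with some member of it. A variable outside a minterm is disjunctive with some member of it.

A function is *read-once* if it has a formula over $\wedge$ and $\vee$ in which each variable occurs exactly once. We use the following classical result.

**Theorem 3** (Gurvich [4]; see also [7]). *A non-constant monotone function that depends on all its variables is read-once if and only if every minterm meets every maxterm in exactly one variable, that is, if and only if it has no mixed pair.*

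## 3. Properties of sign-stable functions

### 3.1. General properties

Let $T_k^m$ be the function that is true when at least $k$ of its $m$ inputs are true. The exceptional function has the two normal forms
$$H=pq\vee rs\vee zqs\vee wpr=(p\vee s)(q\vee r)(p\vee r\vee z)(q\vee s\vee w).\tag{2}$$
It is invariant under the permutations $(p\,r)(q\,s)$ and $(p\,q)(r\,s)(z\,w)$. Appeals to symmetry below refer to these. The dual of $H$ is $H$ with its variables permuted by $(q\,s)(z\,w)$.

**Definition 4** (*Cores and expansions*). A *threshold core* is a function $T_k^m$ with $2\le k\le m-1$. An *exceptional core* is $H$, or a function obtained from $H$ by fixing one of $z,w$, or by fixing both to different values. An *expansion* of a core $h$ is a function $h(\varphi_1,\dots,\varphi_m)$, where the $\varphi_t$ are read-once functions on disjoint non-empty sets $B_t$, called *blocks*.

Both kinds of expansions are closed under duality. In an exceptional core, at least one of the settings $(z,w)=(1,0)$ and $(z,w)=(0,1)$ is available. Up to renaming, the smallest exceptional core is $pq\vee qs\vee sr$.

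**Lemma 5.** *Replacing a variable $t$ of a monotone sign-stable function by $uv$ or by $u\vee v$, with $u,v$ new variables, preserves sign-stability.*

**Proof.** By duality it suffices to treat $uv$, which replaces $x_t$ by $x_ux_v$. Use primes for the new function. By (1),
$$\Delta'_{uj}=x_v\Delta_{tj},\qquad \bar\Delta'_{uj}=x_v\bar\Delta_{tj},$$
and likewise for $v$. Pairs of old variables keep their signs. Finally,
$$\Delta'_{uv}=F_t\cdot F|_{x_t=0}\ge0,\qquad \bar\Delta'_{uv}=-F_t\cdot(1-F|_{x_t=0})\le0.\qquad\square$$

**Proposition 6.** *Read-once functions and expansions of cores are sign-stable.*

**Proof.** By Lemma 5 and closure under restriction, only $T_k^m$ and $H$ need to be checked.

The case of $T_k^m$ is known (see [10] and [14, Proposition 3.6]), and we recall the argument. Let $a_l$ be the probability that exactly $l$ inputs other than $i,j$ are true, and let $S_l=\sum_{l'\ge l}a_{l'}$. By Newton's inequalities, $(a_l)$ is log-concave without internal zeros. Hence
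$$\Delta_{ij}=S_{k-2}S_k-S_{k-1}^2=\sum_{l\ge k}(a_{k-2}a_l-a_{k-1}a_{l-1})\le0.$$
Duality gives $\bar\Delta_{ij}\le0$.

For $H$, symmetry and duality reduce the fifteen pairs to four. We let each letter also denote its probability.

- For $(p,q)$ we have $F^{11}=1$, $F^{00}=rs$, $F^{10}\le r$ and $F^{01}\le s$. So $\Delta\ge0\ge\bar\Delta$.
- For $(q,z)$ we have $F^{00}=F^{01}$ and $F^{11}\ge F^{10}$. So $\Delta\ge0\ge\bar\Delta$.
- For $(z,w)$ we have $F_{zw}=0$. So $\Delta=\bar\Delta=-F_zF_w\le0$.
- For $(p,r)$ we have $F^{10}=q$, $F^{01}=s$, $F^{00}=zqs$ and $1-F^{11}=(1-q)(1-s)(1-w)$. So
$$\Delta=qs(zF^{11}-1)\le0,\qquad \bar\Delta=(1-q)(1-s)\big((1-w)(1-zqs)-1\big)\le0.\tag{3}$$

This covers all pairs. $\square$

### 3.2. Analytical tools

The converse will use only restrictions to at most three variables.

**Definition 7** (*Consistency*). In a monotone function, a pair $\{i,j\}$ is *strongly conjunctive* if $b\vee ij$ is a restriction for some third variable $b$. It is *strongly disjunctive* if $b(i\vee j)$ is a restriction for some third variable $b$. It is *strong* in either case. The function is *consistent* if no strong pair is mixed.

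So in a consistent function, a strongly conjunctive pair is never disjunctive, and a strongly disjunctive pair is never conjunctive. Restrictions and duals of consistent functions are consistent.

**Lemma 8.** *Suppose that no influence or product synergy of $f$ is non-monotonic when all parameters are 1, or when one is $1/2$ and the others are 1. Then $f$ becomes monotone and consistent after some inputs are negated.*

**Proof.** The model with all parameters 1 shows that $f$ is non-decreasing or non-increasing in each input. Negate inputs to make it monotone. This multiplies each product synergy by a fixed sign.

Suppose that $b\vee ij$ and $i\vee j$ are both restrictions. Take $\theta_b=1/2$, set the other parameters to 1, and let $C_b$ be present. Then input $b$ is true with probability $1/2$, and the other inputs can be set to 0 or 1 at will.

The setting that yields $b\vee ij$ gives $\Delta_{ij}=1/4$. Now take the setting that yields $i\vee j$, except that $b$ has probability $1/2$. If that setting had $b=1$, monotonicity gives $F^{00}=0$ and $F^{10},F^{01}\ge1/2$. If it had $b=0$, then $F^{10}=F^{01}=F^{11}=1$ and $F^{00}\le1/2$. In both cases $\Delta_{ij}\le-1/4$, so the product synergy is non-monotonic. The case of a strongly disjunctive pair is dual. $\square$

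Table 1 lists strong pairs of the exceptional cores. To verify it, note that $(z,w)=(1,0)$ gives $s\vee pq$ at $r=1$ and $q(p\vee s)$ at $r=0$. If $z$ is a variable, then $(p,s)=(0,1)$ gives $r\vee zq$, and $(r,s)=(0,1)$ gives $q(p\vee z)$. Symmetry gives the other entries.

**Table 1.** Pairs of an exceptional core. Pairs involving a constant are to be omitted.

| Kind | Pairs |
|---|---|
| Strongly conjunctive | $pq,\ rs,\ zq,\ zs,\ wp,\ wr$ |
| Strongly disjunctive | $ps,\ qr,\ zp,\ zr,\ wq,\ ws$ |
| Remaining | $pr,\ qs,\ zw$ |

**Lemma 9.** *Let $g=h(\varphi_1,\dots,\varphi_m)$, where $h$ is a core and the $\varphi_t$ are monotone functions on disjoint non-empty sets $B_t$, each depending on all its variables.*

1. *If a pair $\{t,t'\}$ of $h$ is conjunctive or disjunctive, or strongly so, then the same holds in $g$ for every pair with one member in $B_t$ and one in $B_{t'}$.*
2. *A conjunctive pair of $\varphi_t$ is strongly conjunctive in $g$, and a disjunctive pair of $\varphi_t$ is strongly disjunctive in $g$.*
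3. *If $g$ is consistent, then every $\varphi_t$ is read-once.*

**Proof.** Each $\varphi_t$ can be restricted to 0, to 1, and to any one of its variables. This proves the first statement. For every variable $t$ of a core, there are restrictions of the forms $t\vee b$ and $tb'$. This proves the second. The third follows from the second and Theorem 3. $\square$

The next lemma provides the starting point of an induction. It is related to Stetsenko's list of minimal functions that are not read-once [12], but has a short direct proof.

**Lemma 10.** *A consistent function with a mixed pair has, up to renaming, $T_2^3$ or $pq\vee qs\vee sr$ as a restriction.*

**Proof.** Let $f$ be a restriction with a mixed pair and with as few variables as possible. Choose a minterm and a maxterm that share at least two variables. A variable lying only in the minterm could be fixed to 1, and one lying only in the maxterm could be fixed to 0, without destroying the mixed pair. So the two are the same set $K$.

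Let $W$ be the set of remaining variables. For $D\subseteq W$, let $f_D$ be the restriction with $D$ true and $W\setminus D$ false. Then $f_\emptyset=\bigwedge K$ and $f_W=\bigvee K$. In particular $W\ne\emptyset$, and all pairs in $K$ are mixed.

Let $\emptyset\ne D\ne W$. A conjunctive pair of $f_D$ would remain mixed after a member of $D$ is fixed to 1. A disjunctive pair would remain mixed after a member of $W\setminus D$ is fixed to 0. By minimality, $f_D$ has neither. Since it is not constant, it is a single variable.

Suppose $|K|\ge3$, and take $b\in W$. Some $c\in K$ satisfies $f_{\{b\}}\ge c$. Keep two members $i,j\ne c$ of $K$ free, set the rest of $K$ to 1, and set $W\setminus\{b\}$ to 0. This gives $b\vee ij$, contrary to consistency. Hence $K=\{i,j\}$.

If $|W|=1$, then $f=T_2^3$. Let $|W|\ge2$, and suppose that all proper non-empty $D$ give the same variable, say $i$. Then $j=0$ gives $i\wedge\bigvee W$, while $(i,j)=(0,1)$ gives $\bigwedge W$. So two members of $W$ are strongly disjunctive and conjunctive, which is impossible.

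Comparable proper non-empty sets give the same variable, by monotonicity. For $|W|\ge3$ these sets are connected under comparability. Therefore $W=\{b,b'\}$, and $f=bi\vee ij\vee jb'$ after renaming. $\square$

## 4. Qualitative classification of ICI models

Inputs on which $f$ does not depend have zero influences and synergies, and may be ignored.

**Theorem 11.** *Let $f$ be a Boolean function that depends on all of its $n\ge1$ inputs. The following are equivalent.*

- *(a) $f$ is sign-stable.*
- *(b) No influence or product synergy is non-monotonic when all parameters are 1, or when one is $1/2$ and the others are 1.*
- *(c) After some inputs are negated, $f$ is monotone and consistent.*
- *(d) After some inputs are negated, $f$ is read-once or an expansion of a core.*

The main task is to derive (d) from (c). As in splitter arguments for matroids [9], we start from a small restriction and release one variable at a time. An *extension* of a monotone function $g$ is a function
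$$f=g\vee yg',$$
where $y$ is a new variable and $g'$ is a monotone function of the old variables with $g'\ge g$ and $g'\ne g$.

### 4.1. Threshold cores

**Lemma 12.** *Let $2\le k\le l$, and let $h(u_1,\dots,u_l,y)$ be monotone and equal to $T_k^l$ at $y=0$. Suppose that no pair $\{u_i,u_j\}$ is strong in $h$. Then $h$ is one of*
$$T_k^l(u_1,\dots,u_l),\qquad T_k^{l+1}(u_1,\dots,u_l,y),\qquad T_k^l(u_1,\dots,u_o\vee y,\dots,u_l).$$

**Proof.** No set of $k-2$ of the $u_i$ is true at $y=1$, since this would give a restriction $y\vee u_iu_j$. So $h$ is determined by the family $\mathcal N$ of $(k-1)$-sets that are true at $y=1$. This family obeys two rules.

- (i) If a $(k-2)$-set lies in a member of $\mathcal N$, it lies in at most one $(k-1)$-set outside $\mathcal N$. Otherwise there is a restriction $u_b\vee u_iu_j$.
- (ii) If a $k$-set contains two members of $\mathcal N$, all its $(k-1)$-subsets belong to $\mathcal N$. Otherwise there is a restriction $u_b(u_i\vee u_j)$.

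If $\mathcal N$ is empty or contains every $(k-1)$-set, we obtain the first or the second function. Otherwise there are $N\in\mathcal N$, $c\in N$ and $o\notin N$ with $N-c+o\notin\mathcal N$.

Call a member $N'$ of $\mathcal N$ *good* if $o\notin N'$ and $N'$ is the only member of $\mathcal N$ inside $N'+o$. By (ii), $N$ is good. Let $N'$ be good, $c\in N'$ and $d\notin N'+o$. Then $N'-c+o\notin\mathcal N$. So $N'-c+d$ belongs to $\mathcal N$ by (i), and is good by (ii).

Hence every $(k-1)$-set avoiding $o$ is good. It follows that these are exactly the members of $\mathcal N$, which gives the third function. $\square$

**Proposition 13.** *Let $g=T_k^m(\varphi_1,\dots,\varphi_m)$ be an expansion of a threshold core. Let $f=g\vee yg'$ be a consistent extension that has no restriction $T_k^{m+1}$. Then $f$ is an expansion of $T_k^m$.*

**Proof.** By Lemma 9, variables from different blocks form mixed pairs. Such pairs are therefore not strong in $f$. Call an assignment *new* if it has $g=0$ and $g'=1$. Call a block $B_t$ true or false according to the value of $\varphi_t$.

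Every new assignment has exactly $k-1$ true blocks. If one had fewer, we could increase it until exactly $k-2$ blocks are true and two other blocks are at maximal false assignments. Freeing $y$ and a false variable in each of these two blocks would give a restriction $y\vee ij$.

A *frame* fixes all variables of each block $B_t$ except one, called $u_t$, so that $\varphi_t$ becomes $u_t$. By Lemma 12 and the hypothesis, a frame turns $f$ into $T_k^m(u_1,\dots,u_m)$ or into $T_k^m(u_1,\dots,u_o\vee y,\dots,u_m)$. In the second case the frame *points at* $o$.

*Step 1. For every new assignment, some frame points at one of its false blocks.*

Take a minimal new assignment $N$ below the given one. It has the same true blocks, and $N+y$ is a minterm of $f$. In each true block $B_t$, the set $N\cap B_t$ is a minterm of $\varphi_t$. Otherwise, by (∗) and Lemma 9, the minterm $N+y$ would contain a strongly disjunctive pair.

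Increase each false block to a maximal false assignment. The result is still new, and it agrees with some frame. That frame must point at a false block.

*Step 2. If a frame points at $o$, so does every frame that differs from it only in one block $B_t$ with $t\ne o$.*

For a false assignment $\alpha$ of $B_t$, let $h_\alpha$ be $g'$ with $B_t$ set to $\alpha$ and the other blocks restricted by the frame. Let $h^*$ be the function that is true when at least $k-1$ of the $u_i$ with $i\ne o,t$ are true. For the false assignment belonging to the given frame, $h_\alpha=h^*$.

Suppose that $h_\alpha=h^*\ne h_\beta$ for false assignments $\alpha,\beta$ that differ in a single variable $c$. Take a point at which the two functions differ.

- If $\beta<\alpha$, then $h^*=1$ and $h_\beta=0$ there. So $u_o=0$ and exactly $k-1$ of the other $u_i$ are true. Let $u_b$ be one of them. Freeing $u_b,u_o,c$ gives $u_b(c\vee u_o)$.
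- If $\beta>\alpha$, then $h^*=0$ and $h_\beta=1$ there. So $u_o=1$ and exactly $k-2$ of the other $u_i$ are true. Since $m>k$, some $u_b$ with $b\ne o,t$ is false. Freeing $u_b,u_o,c$ gives $u_b\vee cu_o$.

Both cases make $\{c,u_o\}$ strong, which is impossible. The false assignments of a block are connected by single changes, so $h_\alpha=h^*$ for all of them.

Thus the second frame also yields $h^*$ at $u_t=0$, $y=1$. A frame that does not point at $o$ would yield a function that depends on $u_o$, because $2\le k\le m-1$. This proves Step 2.

Now fix $o$ such that some frame points at $o$. By Step 2, every variable $u$ of another block is free in some frame that points at $o$. Setting $u_o=0$ in that frame shows that
$$\{y,u\}\text{ is mixed for every }u\in B_t,\ t\ne o.\tag{4}$$
A frame pointing at $t\ne o$ would make $\{y,u_t\}$ strong, so there is none. By Step 1, the block $B_o$ is false in every new assignment.

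*Step 3. For $t\ne o$, the function $g'$ depends on $B_t$ only through $\varphi_t$.*

Suppose not. The true assignments of $B_t$ are connected by single changes, and so are the false ones. Hence there is a variable $u\in B_t$ and an assignment at which changing $u$ changes $g'$ but not $\varphi_t$. At this assignment, $f$ restricts on $(y,u)$ to $yu$, and exactly $k-1$ blocks are true.

There are $m-k+1\ge2$ false blocks. Choose one other than $B_t$, and switch on its false variables one at a time. At the end, the restriction on $(y,u)$ is the constant 1. Let $c$ be the first variable that changes this restriction. If the chosen block has become true, the restriction has become 1. Otherwise $g$ is still 0, and the restriction has become $y$.

Freeing $c$ therefore gives $c\vee yu$ or $y(u\vee c)$. Both are impossible, because $\{y,u\}$ and $\{u,c\}$ are mixed.

*Step 4. Conclusion.*

Fix a false assignment of $B_o$. By Step 3, $f$ becomes a function of $y$ and the $\varphi_t$ with $t\ne o$, and Lemma 12 applies with $l=m-1$. Its third alternative would make a pair in (4) strong. So $y$ is either ignored or counted as one further input of the threshold.

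Define $\varphi'_o$ to be 0 or $y$ accordingly, and to be 1 on the true assignments of $B_o$. Then $f$ is $g$ with $\varphi_o$ replaced by $\varphi'_o$. The function $\varphi'_o$ is a restriction of $f$, hence monotone. It depends on all its variables because $f$ does. By Lemma 9 it is read-once. $\square$

### 4.2. Exceptional cores

**Proposition 14.** *Let $g$ be an expansion of an exceptional core. Let $f=g\vee yg'$ be a consistent extension that has no restriction $T_2^3$. Then $f$ is an expansion of an exceptional core.*

**Proof.** Write $[ps]$ and $[qr]$ for the *short* clauses of (2), and $[prz]$ and $[qsw]$ for the *long* ones. If $z$ is the constant 1, then $[prz]$ is *absent* and the letter $z$ is ignored. If $z$ is the constant 0, we regard it as an empty block with the single maxterm $\emptyset$. The same conventions apply to $w$. At least one long clause is present.

The maxterms of $g$ are obtained by choosing a present clause and taking the union of one maxterm from each of its blocks.

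*Step 1. Every maxterm of $g'$ is a maxterm of $g$.*

A maxterm $Q'$ of $g'$ is a maxterm of $f$, and it contains a maxterm $Q$ of $g$. Every variable of $g$ outside $Q$ is strongly conjunctive with a member of $Q$. For a variable whose block belongs to the clause of $Q$, this follows from (∗) and Lemma 9. For the other variables it follows from Table 1 and Lemma 9. Consistency now forces $Q'=Q$.

Thus $f$ arises from the conjunctive normal form of $g$ by adding $y$ to certain maxterms, which we call *marked*.

A *selection* chooses one maxterm in every block. It *marks* a clause if the corresponding union is marked. Given a selection, set all variables outside the chosen maxterms to 1, and set all but one variable of each non-empty chosen maxterm to 0. Then $f$ becomes the core, with $y$ added to the marked clauses.

*Step 2. A selection marks either no clause, or exactly the present clauses that contain one particular letter.*

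We prove three rules.

(R1) *The short clauses are not both marked.* By symmetry, assume that $(z,w)=(1,0)$ is available. Then $\{q,s\}$ is mixed. If both short clauses were marked, then setting also $p=r=0$ would give $T_2^3(q,s,y)$ or $y\vee qs$. Both are excluded.

(R2) *The long clauses are not both marked.* Suppose they are, and set $z=w=0$. By (R1) and symmetry, assume that $[qr]$ is unmarked. Then $(p,s)=(0,1)$ gives $r\vee qy$, while $(p,r,s)=(1,1,0)$ gives $q\vee y$. This contradicts consistency.

(R3) *If both long clauses are present and unmarked, then no clause is marked.* Otherwise, by symmetry, $[ps]$ is marked. Setting $p=s=z=w=0$ and $y=1$ gives $qr$, although $\{q,r\}$ is strongly disjunctive.

Three non-empty possibilities remain. A short and a long clause are the two clauses of their common letter. A single long clause is the clause of $z$ or $w$. A single short clause occurs only when a long clause is absent, and it is then the only present clause of the letter they share. This proves Step 2.

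We call the selection *idle* in the first case of Step 2. In the second case the letter is unique, and the selection *points at* it.

*Step 3. Two selections that differ only in the block of a letter $t$ either mark the same clauses, or each of them is idle or points at $t$.*

Fix the choices in the other blocks, and restrict those blocks as above. Call two maxterms of block $t$ *alike* if the assertion holds for them. This is an equivalence relation. Suppose that $Q,Q'$ are not alike, and choose them with $|Q\cup Q'|$ as small as possible.

Take $v\in Q\setminus Q'$ and $u\in Q'\setminus Q$. Set the rest of $Q\cup Q'$ to 0 and the rest of the block to 1. Only the maxterms inside $Q\cup Q'$ survive. By minimality, those that miss $u$ are alike to $Q$, and those that miss $v$ are alike to $Q'$. So none misses both, and the function of the block becomes $uv$. None contains both, because a read-once function has no mixed pair.

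In the restricted function, a clause is marked for the maxterm $\{v\}$ exactly when it was marked for every surviving maxterm containing $v$. The same holds for $u$. Taking these intersections does not change the equivalence classes. We may therefore assume that the function of block $t$ is $uv$, and that $\{u\}$ and $\{v\}$ are not alike.

After exchanging $u$ and $v$ if necessary, some clause containing $t$ is marked for $v$ but not for $u$. Choose a letter $b\ne t$ of this clause from $p,q,r,s$. Set $v$ and any third letter of the clause to 0, and set the variables outside the clause to 1. This gives
$$(u\vee b)(b\vee y)=b\vee uy.$$
So $\{u,y\}$ is not disjunctive, and hence *no clause containing $t$ is marked for $u$*.

The other clauses have the same marks for $u$ and $v$. If $v$ pointed at $t$, then $u$ would be idle and the two would be alike. So $v$ points at another letter. By symmetry, $t=p$ or $t=z$, and four cases remain.

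1. *$t=p$, and $[prz]$ but not $[ps]$ is marked for $v$.* Setting $v=r=z=0$ and $q=y=1$ gives $us$. But $\{u,s\}$ is strongly disjunctive.

2. *$t=p$, $[ps]$ is marked for $v$, and $[prz]$ is present and unmarked.* Setting $s=0$ and $q=y=1$ gives $u(v\vee r\vee z)$. If $z$ is a variable, then the strongly disjunctive pair $\{u,z\}$ is conjunctive. If $z$ is the constant 0, then $w$ can take the value 1, so $\{v,r\}$ is conjunctive in $g$. But $u(v\vee r)$ makes this pair strongly disjunctive.

3. *$t=p$, $[ps]$ is marked for $v$, and $[prz]$ is absent.* Since $v$ does not point at $p$, the clause $[qsw]$ is marked. Setting $s=w=0$ gives $u(v\vee y)(q\vee r)(q\vee y)$. This restricts to $qy$ at $(u,v,r)=(1,0,0)$ and to $u(q\vee y)$ at $v=r=1$.

4. *$t=z$.* The clause $[prz]$ is marked for $v$. Since $v$ does not point at $z$, a short clause is marked too, say $[ps]$. This is the only clause marked for $u$, so $[qsw]$ is absent by (R3). The function is
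$$(p\vee s\vee y)(q\vee r)(p\vee r\vee u)(p\vee r\vee v\vee y).$$
It restricts to $p\vee ry$ at $s=u=0$, $q=v=1$. It restricts to $r\vee y$ at $p=v=0$, $q=s=u=1$.

Each case contradicts consistency, which proves Step 3.

*Step 4. Conclusion.*

Since $g'\ne g$, some selection points at a letter $o$. By Step 3, changing the choice in another block preserves this property. Changing the choice in block $o$ gives a selection that is idle or points at $o$. Consequently every selection is idle or points at $o$, and which of the two occurs depends only on the choice in block $o$.

Hence $f$ is obtained from $g$ by adding $y$ to some maxterms of the function of block $o$. If that function was the constant 0, it becomes $y$, and the core gains a variable. In every case the new block function is read-once by Lemma 9. $\square$

### 4.3. The classification

**Proof of Theorem 11.** Clearly (a) implies (b). Lemma 8 shows that (b) implies (c), and Proposition 6 shows that (d) implies (a).

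Assume (c). If $f$ has no mixed pair, it is read-once by Theorem 3. Otherwise we choose a restriction $g$ of $f$ as follows.

- If $T_2^3$ is a restriction of $f$, let $m$ be the largest number of inputs of a threshold core that is a restriction of $f$. Let $g$ be an expansion of a threshold core with $m$ inputs.
- If not, let $g$ be an expansion of an exceptional core. One exists by Lemma 10.

In either case, take $g$ with as many variables as possible.

Suppose that $g\ne f$. Since $f$ depends on all its inputs, some assignment to the variables outside $g$ yields a function different from $g$. Move to that assignment from one that yields $g$, changing one variable at a time. We find two assignments that differ in one variable $y$ and yield $g$ and some $g'\ne g$.

After passing to duals if necessary, $g$ occurs at $y=0$. Freeing $y$ then gives a consistent extension of $g$. By Proposition 13 or 14, this is an expansion of the same kind with one more variable. This contradicts the choice of $g$. Hence $f=g$, and (d) holds. $\square$

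**Example 15.** In Example 2, the pair $\{b,c\}$ has the restrictions $a(b\vee c)$ and $bc$, so that function is inconsistent. The similar rule $T_2^3(a,\,b\vee c,\,d)$ is an expansion of a threshold core. None of its influences or product synergies can be reversed by a choice of parameters.

**Corollary 16.** *Let $f$ be monotone and depend on all of its $n\ge1$ inputs.*

1. *All influences, additive synergies and product synergies have parameter-independent weak signs if and only if $f$ is read-once.*
2. *All product synergies, for both values of the effect, are non-positive for all parameters if and only if $f=T_k^n$ for some $1\le k\le n$.*

*Moreover, at most $n!\,2^{O(n)}$ of the $2^{2^n}$ Boolean functions are sign-stable.*

**Proof.** For a mixed pair, $F_{ij}$ takes the values 1 and $-1$. For a read-once function, the proof of Lemma 5 shows that $\Delta_{ij}$ and $\bar\Delta_{ij}$ have opposite weak signs. So $F_{ij}=\Delta_{ij}-\bar\Delta_{ij}$ has a fixed weak sign. With Theorem 3 and Proposition 6, this proves the first statement.

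For a strong pair, $\Delta_{ij}$ or $\bar\Delta_{ij}$ takes the value $1/4$. By Table 1 and Lemma 9, the only functions in Theorem 11(d) without strong pairs are AND, OR and the threshold cores. The converse is the threshold computation in Proposition 6, which holds for all $1\le k\le n$.

The final bound follows by counting formula trees, labelings of their leaves, and negations. $\square$

### 4.4. From a specification to an interaction function

We now turn to the second question of [3]. Assume that every cause is relevant, and negate inputs so that all influences are non-negative. By (1),
$$(1-F)\Delta_{ij}+F\bar\Delta_{ij}=-F_iF_j<0$$
in the interior of the cube. So each pair of a sign-stable function has exactly one of three *labels*:

- $\wedge$, if $\Delta_{ij}\ge0\ge\bar\Delta_{ij}$;
- $\vee$, if $\bar\Delta_{ij}\ge0\ge\Delta_{ij}$;
- $\circ$, if both polynomials are non-positive and neither is identically zero.

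A *complete specification* gives the direction of every influence and the label of every pair.

**Corollary 17.** *All sign-stable functions with a given complete specification can be listed, as formulas, in time polynomial in $n$.*

**Proof.** By the proof of Lemma 5, two variables in one block are labeled by their lowest common gate. Two variables in different blocks inherit the label from the core. In a threshold core all labels are $\circ$. In an exceptional core, the three rows of Table 1 have the labels $\wedge$, $\vee$ and $\circ$. For $pr$ and $qs$, this follows from (3), because $z$ and $w$ are not the same constant.

The blocks are therefore the classes of variables that have the same set of $\circ$-partners. A read-once function has a single class. The formula of a block is recovered recursively. If its $\wedge$-graph is disconnected, the root is an OR of the components. If its $\vee$-graph is disconnected, the root is an AND of the components. If neither holds for a set of at least two variables, there is no solution.

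If there are $m>1$ classes, it remains to test the threshold cores with $m$ inputs and a bounded number of assignments of the classes to the letters of an exceptional core. $\square$

Few complete specifications can thus be guaranteed. The situation changes if signs are prescribed only for a present effect, and only among some of the causes.

**Theorem 18.** *Let $G$ be any graph on $\{1,\dots,n\}$. There is a Boolean function of $n$ inputs and $n+1$ auxiliary inputs, monotone in the first $n$, with the following property. For $1\le i<j\le n$, we have $\Delta_{ij}\ge0$ throughout the cube if $ij$ is an edge, and $\Delta_{ij}\le0$ throughout the cube otherwise. These inequalities are strict in the interior.*

**Proof.** See Appendix A. $\square$

## 5. Discussion

Theorem 11 identifies the interaction functions whose influences and product synergies can be entered in a QPN before any probability is assessed. The list contains the noisy OR, the noisy AND, their read-once combinations, and the noisy threshold models used in [2,6]. The further freedom consists of placing read-once formulas below a single threshold or a single exceptional core. In particular, two cores cannot be nested.

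Failure of sign-stability is never slight. By the proof of Lemma 8, a function outside the list has a parameter setting in which some influence or product synergy is at least $1/4$ in one configuration and at most $-1/4$ in another.

The exceptional function has a simple interpretation. Regard $(p,q)$ and $(s,r)$ as the rows of a win-or-lose matrix game. Its maximin value is $pq\vee rs$, and its minimax value is $(p\vee s)(q\vee r)$. The two differ only on the two matrices without a saddle point, and $z$ and $w$ decide those two cases.

Two neighboring questions are not settled here. We have not classified the functions with fixed product synergies but non-monotonic influences, such as the binary exclusive OR. Nor have we classified the functions whose product synergies are fixed for only one value of the effect. That class contains all Rayleigh set systems [14], including the bases of Rayleigh matroids [11].

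## Appendix A

**Proof of Theorem 18.** Let the inputs be $x_1,\dots,x_n$ and $y_0,\dots,y_n$, and put $Y=\{k\ge1:y_k=1\}$. Define
$$g=\begin{cases}\bigwedge_{k\in Y}x_k&\text{if $Y$ is a clique of $G$},\\ 1&\text{otherwise,}\end{cases}\qquad f=y_0\vee g.$$
The empty set counts as a clique, and the empty conjunction is 1. We use the same letters for the probabilities of the inputs. By continuity, we may assume that all of them lie in $(0,1)$.

Fix $i,j$, and draw all other inputs at random. The restriction of $g$ to $(x_i,x_j)$ is one of $0$, $1$, $x_i$, $x_j$ and $x_ix_j$. Let $\tau,I,J,A$ be the probabilities of the last four. For $g$,
$$\Delta^g_{ij}=\tau(\tau+I+J+A)-(\tau+I)(\tau+J)=\tau A-IJ.$$
By (1), the corresponding polynomial for $f$ is
$$\Delta_{ij}=y_0(1-y_0)A+(1-y_0)^2(\tau A-IJ).\tag{A.1}$$
If $ij$ is not an edge, then $A=0$ and $I,J>0$. So (A.1) is negative.

Suppose that $ij$ is an edge. For subsets $Z$ of $V=\{1,\dots,n\}\setminus\{i,j\}$, define the product weight
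$$\nu(Z)=\prod_{k\in Z}y_kx_k\prod_{k\in V\setminus Z}(1-y_k).$$
Let $\mathcal D_i$ be the family of sets $Z$ for which $Z+i$ is a clique, and define $\mathcal D_j$ likewise. Then
$$I=y_i(1-y_j)\,\nu(\mathcal D_i),\qquad J=(1-y_i)y_j\,\nu(\mathcal D_j),\qquad A=y_iy_j\,\nu(\mathcal D_i\cap\mathcal D_j)>0.$$
Also $\tau\ge(1-y_i)(1-y_j)\,\nu(2^V)$. Indeed, $g=1$ whenever $i,j\notin Y$ and all $x_k$ with $k\in Y$ are true, whether or not $Y$ is a clique.

Harris's inequality [5] states that two families closed under taking subsets are non-negatively correlated under any product probability measure. Applied to the normalization of $\nu$, it gives
$$\nu(\mathcal D_i\cap\mathcal D_j)\,\nu(2^V)\ge\nu(\mathcal D_i)\,\nu(\mathcal D_j).$$
Hence $\tau A\ge IJ$, and (A.1) is positive. $\square$
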